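# Dose-Dependent Gaussian Error: Loss of Identification and Optimal Rates for a Causal Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper determines the minimax rate $b_{n,\sigma}^{\beta}$ for a causal mean at one latent dose. It assumes two strata, compact dose support, polynomial density envelopes, a Hölder response of order $\beta\le1$, and Gaussian dose error of known constant variance $\sigma^2\le1/16$. We determine how far constancy can be relaxed. Let the variance at the centered dose $t$ be the known function $\sigma^2+\varepsilon\gamma(t)$, where $\gamma(0)=0$, $|\gamma|\le1$ and $0<\varepsilon\le\sigma^2/2$, and suppose that the envelopes do not force a single design.

For every fixed $C^2$ shape $\gamma$, minimax absolute error and honest interval length are at most of order $(b_{n,\sigma}+\varepsilon)^\beta$. This order is exact, uniformly in $\sigma$ and $\varepsilon$, when $\gamma$ is analytic and the target is the middle one of three consecutive simple interior zeros. For these shapes, two laws generate identical data while their causal means differ by at least $c\varepsilon^\beta$. Thus an arbitrarily small known cubic perturbation of the variance destroys identification. More generally, a nonconstant analytic variance function gives an injective measurement operator on bounded functions exactly when only finitely many of its values are taken three or more times.

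In the opposite direction, a fixed nonconstant affine variance improves the rate from $(\log\log n/\log n)^\beta$ to $(\log n)^{-\beta}$, and no fixed analytic profile in this model does better. The loss of identification comes from an observability inequality for the heat equation.

## 1 Introduction

The source paper [S] studies the mean response at a prespecified dose when the dose is recorded with error $\sigma Z$, $Z\sim N(0,1)$. Let $\beta$ be the smoothness of the response and $\kappa$ the order at which the dose density vanishes at the target. Put $d=2\beta+\kappa+1$ and $L=\log(en)$. Theorem 1 of [S] shows that optimal error and honest interval length have order $b^\beta$, where

$$
b=b_{n,\sigma}=\begin{cases}
n^{-1/d}, & \sigma\le n^{-1/d},\\[2pt]
\sigma/\sqrt{\log(e+n\sigma^d)}, & n^{-1/d}<\sigma\le L^{-1/2},\\[2pt]
\log(e+\sigma^2L)/L, & L^{-1/2}<\sigma\le 1/4.
\end{cases}\tag{1}
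$$

These orders are sharp, so we ask whether the hypotheses can be weakened. The precision of an instrument often depends on the quantity it measures. If that dependence is known, smooth and small, one might expect it to change only the constants.

It can remove identification altogether. Let $t\in[-1/2,1/2]$ be the centered dose, and let the error variance be

$$
v(t)=\sigma^2+\varepsilon(t-9t^3),\qquad 0<\varepsilon\le\sigma^2/2 .
$$

When the envelopes of [S] allow more than one design, the minimax risk has order $(b+\varepsilon)^\beta$. The term $\varepsilon^\beta$ persists with infinitely many observations. The same order holds for every analytic shape that crosses its target value transversally at the target and at the nearest such point on each side. No $C^2$ shape gives a worse order.

The result separates the branches of (1). The first two remain attainable when the variance changes smoothly by a fixed fraction across doses. The third is fragile in both directions: with $\varepsilon=\sigma^2/2$, its scale becomes $\sigma^2$ for the cubic above and $1/L$ for an affine variance.

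The mechanism is geometric. The conditional mean of a statistic of the measurement is a solution of the heat equation, evaluated along the graph of $v$. Along a horizontal graph, such restrictions approximate every continuous function. When a graph crosses a level three times, values on its distant parts control the solution near the middle crossing. By duality, a rapidly oscillating perturbation at the target can be cancelled exactly by a bounded perturbation at distant doses. We show that oscillation at scale $\varepsilon$ is rapid enough.

Sections 2–4 give related work, the model and the main results. Sections 5 and 6 present the estimator and the lower-bound constructions. Proofs are in the appendices.

## 2 Related work

The closest work is [S]. We use its structural class, its weighted packets and its error-free lower bound. Our estimator adapts its floored ratio to signed weights. For constant variance, logarithmic regression rates go back to Fan and Truong [1993], and the gain from compact support to Meister [2007].

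Heteroscedastic measurement error has two meanings in the literature. In Delaigle and Meister [2007] and Thiam [2026], the error law varies between units but does not depend on the latent covariate. Our channel is of the second kind, in which the variance is a function of the latent value. Staudenmayer et al. [2008] and Sarkar et al. [2014] develop Bayesian methods for such models. Hu and Schennach [2008] establish identification under nonclassical error by assuming injectivity of the measurement operator, and Hu and Shiu [2018] give sufficient conditions for this property. We know of no earlier necessary and sufficient condition for the Gaussian channel with an analytic variance function, or of matching minimax bounds in the size of the heteroscedasticity.

Unrestricted normal location-scale mixtures are not identifiable [Teicher, 1960]. Here the mixing measure is confined to a known compact graph, with one variance for each mean. Bruni and Koch [1985] state identifiability results for Gaussian mixtures with smooth mean and variance functions on compact sets. We have not re-examined their precise hypotheses. Theorem 2 shows that smoothness and compactness alone cannot suffice, and Remark 1 confirms this by an independent closed-form example.

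Several tools are borrowed. The cancellation is a form of null controllability of the heat equation [Fattorini and Russell, 1971]. We use the Carleman method of Fursikov and Imanuvilov [1996], with the small-viscosity scaling studied by Coron and Guerrero [2005] and Guerrero and Lebeau [2007]. The estimate we need is proved in full. The quadratic change of frequency in our estimator is familiar from normal variance-mean mixtures [Belomestny and Panov, 2018]. Comparison of mixtures through Hermite expansions is standard; see Cai and Low [2011].

## 3 Setup and assumptions

Write $I=[-1/2,1/2]$. Let $X\in\{0,1\}$ be the stratum, $T\in I$ the dose minus its target value, and $Y\in[0,1]$ the outcome. Given $X=x$, let $g_x$ be the density of $T$ and $\mu_x(t)$ the mean potential outcome at centered dose $t$. Put $p_x=P(X=x)$. The target is

$$
\theta(P)=p_0\mu_0(0)+p_1\mu_1(0).
$$

**Assumption 1 (Structural class).** Fix $\beta\in(0,1]$, $\kappa\in[0,2]$, $p_{\min}\in(0,1/2]$ and

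$$
0<c_{\rm lo}<(\kappa+1)2^\kappa<c_{\rm hi}.
$$

The law $P$ lies in the class $\mathcal P$ of [S, Definition 3]. That is,

$$
p_x\ge p_{\min},\qquad c_{\rm lo}|t|^\kappa\le g_x(t)\le c_{\rm hi}|t|^\kappa\ \text{ a.e.},\qquad |\mu_x(t)-\mu_x(t')|\le|t-t'|^\beta .
$$

Potential outcomes lie in $[0,1]$ and satisfy consistency. Their schedule is independent of $T$ given $X$. The variable $Z\sim N(0,1)$ is independent of the stratum, dose and schedule jointly.

These conditions give $E[Y\mid T,X,Z]=\mu_X(T)$ [S, Lemma 1]. The strict inequalities exclude only the case in which the envelopes force the design to be

$$
g_\star(t)=(\kappa+1)2^\kappa|t|^\kappa .
$$

For an admissible density $g$ and mean $\mu$, let $P(g,\mu)\in\mathcal P$ have equally likely strata, design $g$ in both, and potential outcomes $1\{U\le\mu(t)\}$ with $U$ an independent uniform variable.

**Assumption 2 (Dose-dependent channel).** We observe $n$ independent copies of $(X,V,Y)$, where

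$$
V=T+\sqrt{v(T)}\,Z,\qquad v(t)=\sigma^2+\varepsilon\gamma(t).\tag{2}
$$

The function $v$ is known, $\gamma(0)=0$, $|\gamma|\le1$ on $I$, $0<\sigma\le1/4$ and $0<\varepsilon\le\sigma^2/2$.

Let $\varphi_v$ be the $N(0,v)$ density. The measurement operator is

$$
\mathcal Kf(w)=\int_I f(t)\,\varphi_{v(t)}(w-t)\,dt .
$$

"Analytic" means real-analytic on a neighborhood of $I$.

**Definition 1 (Folded shape).** A shape $\gamma$ is *folded* if it is analytic and has simple zeros $t_-<0<t_+$ in the interior of $I$, with no other zero in $[t_-,t_+]$. The zero at $0$ is also required to be simple.

**Definition 2 (Risk and honest length).** Let $R_n=\inf_{\hat\theta}\sup_{\mathcal P}E|\hat\theta-\theta|$. For fixed $\alpha\in(0,1/2)$, let $H_n$ be the infimum of the worst-case expected length over intervals with coverage at least $1-\alpha$ throughout $\mathcal P$.

Constants $c,C$, constants implicit in $\asymp$, and sample-size thresholds may depend on the class parameters, $\alpha$ and $\gamma$. They never depend on $n$, $\sigma$ or $\varepsilon$.

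## 4 Optimal estimation and identification

**Theorem 1 (Frontier under dose-dependent error).** Under Assumptions 1 and 2, the following hold for all sufficiently large $n$.

- **(a)** If $\gamma\in C^2(I)$, then $R_n,H_n\le C(b+\varepsilon)^\beta$.
- **(b)** If $\gamma$ is folded, then $R_n\asymp H_n\asymp(b+\varepsilon)^\beta$. Moreover, there are $P,P'\in\mathcal P$ with the same law of $(X,V,Y)$ and
$$|\theta(P)-\theta(P')|\ge c\,\varepsilon^\beta .$$

For folded shapes, the rate of [S] therefore survives exactly when $\varepsilon=O(b)$. Letting $n\to\infty$ in (a) shows that the largest diameter of an identified set has order $\varepsilon^\beta$.

The next result shows that triple crossings are the only obstruction to injectivity among analytic profiles.

**Theorem 2 (Injectivity criterion).** Let $v$ be any positive, nonconstant analytic function on $I$. Then $\mathcal K$ is injective on $L^\infty(I)$ if and only if only finitely many values are taken by $v$ at three or more points. In that case $\theta$ is identified on $\mathcal P$. Otherwise, two distinct dose densities, each bounded above and away from zero, give the same law of $V$.

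**Theorem 3 (Largest gain from an analytic profile).** Under Assumptions 1 and 2, the following hold for all sufficiently large $n$.

- **(a)** Let $\gamma$ be analytic. If $\sigma\le L^{-1/2}$, then $R_n\asymp H_n\asymp b^\beta$. If $\sigma>L^{-1/2}$, then $R_n,H_n\ge cL^{-\beta}$.
- **(b)** If $\gamma(t)=t$ and $\sigma>L^{-1/2}$, then
$$
R_n\asymp H_n\asymp\tilde b^{\,\beta},\qquad \tilde b=\frac{\log\big(e+\min\{\sigma^2L,\ \sigma^2/\varepsilon\}\big)}{L}.
$$

**Table 1.** Localization scales, with $\varepsilon=\sigma^2/2$ in the first and last rows. Risk and honest length have the order of the $\beta$-th power.

| Variance profile | $\sigma\le L^{-1/2}$ | $\sigma>L^{-1/2}$ |
|---|---|---|
| Affine | $b$ | $1/L$ |
| Constant [S] | $b$ | $\log(e+\sigma^2L)/L$ |
| Folded | $b$ | $\sigma^2$ |

## 5 Observable estimation and honest intervals

For complex $\zeta$, put $G(\zeta,w)=\exp(\zeta w-\sigma^2\zeta^2/2)$. Then

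$$
E[G(\zeta,V)\mid T=t]=M(\zeta,t):=\exp\{\zeta t+\varepsilon\gamma(t)\zeta^2/2\}.\tag{3}
$$

Let $G_j(w)$ and $M_j(t)$ be the coefficients of $\zeta^j$. Cauchy's formula gives $E[G_j(V)\mid T=t]=M_j(t)$.

For an integer $\omega\ge1$, define

$$
q_\omega(t)=\Big(\frac{\sin\omega t}{\omega t}\Big)^6\cos^\omega t .\tag{4}
$$

The first factor localizes at scale $1/\omega$. The second decays like $e^{-\omega t^2/2}$, which absorbs the curvature of $v$ when $\varepsilon\omega$ is small. The slope of $v$ will be removed by a change of frequency.

We seek a real observable weight $\ell$ whose latent version $q^\ell(t)=E[\ell(V)\mid T=t]$ satisfies

$$
|q^\ell(t)-q_\omega(t)|\le\delta_0(1+\omega|t|)^{-6}\quad(t\in I),\tag{5}
$$

and whose second moment satisfies

$$
\sup_{\mathcal P}E\,\ell(V)^2\le Cn\,\omega^{-2\beta-2\kappa-2}.\tag{6}
$$

Let $\hat p_x$, $\hat D_x$ and $\hat N_x$ be the sample means of $1\{X=x\}$, $1\{X=x\}\ell(V)$ and $1\{X=x\}Y\ell(V)$. With $\Pi$ the projection onto $[0,1]$, set

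$$
\hat\theta=\sum_x\hat p_x\,\Pi\Big(\frac{\hat N_x}{\max\{\hat D_x,\ c_0\omega^{-\kappa-1}\}}\Big).
$$

**Lemma 1 (Signed ratio bound).** There are $\delta_0,c_0>0$ such that (5) and (6) imply $\sup_{\mathcal P}E|\hat\theta-\theta|\le C(\omega^{-\beta}+n^{-1/2})$.

**Proposition 1 (Observable weights).** There is $c_1>0$ such that, for large $n$, a weight satisfying (5) and (6) exists in each of these cases:

- **(i)** $\gamma\in C^2(I)$ and $\omega=\lfloor c_1/(b+\varepsilon)\rfloor\ge1$;
- **(ii)** $\gamma(t)=t$, $\sigma>L^{-1/2}$ and $\omega=\lfloor c_1/\tilde b\rfloor$.

By Markov's inequality, the interval centered at $\hat\theta$ whose radius is the risk bound divided by $\alpha$ is honest.

## 6 Observed-law lower bounds

We use Theorem 4 of [S]. For each $\kappa\in[0,2]$, it gives constants $c_p,C_p>0$ and even $C^1$ functions $\psi_m$, $m\ge4$, supported in $[-1,1]$, such that

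$$
\begin{gathered}
\psi_m(0)=1,\qquad|\psi_m|\le C_p,\qquad|\psi_m'|\le C_pm,\qquad \int|x|^\kappa|\psi_m|\le C_pm^{-\kappa-1},\\
\int|x|^\kappa x^j\psi_m(x)\,dx=0\quad\text{for integers }0\le j<c_pm .
\end{gathered}\tag{7}
$$

A *heat polynomial* is a real polynomial solution $u(x,s)$ of

$$
u_s=\tfrac{\varepsilon}{2}u_{xx}.\tag{8}
$$

Its degree is its degree in $x$, and its *trace* is $t\mapsto u(t,\gamma(t))$. Each $M_j$ is the trace of a heat polynomial of degree $j$.

For $1\le k<1/\varepsilon$, let $\mathcal U_k$ consist of the heat polynomials of degree at most $k$. For $k=1/\varepsilon$, let $\mathcal U_k$ consist of **all** heat polynomials. In the next two propositions, $I$ may be any interval of length one with $0$ in its interior, $0<\varepsilon\le1$, and the bound $|\gamma|\le1$ is not needed.

**Proposition 2 (Trace inequality).** Let $\gamma$ be folded. There are $\rho,t_*,C_0>0$ such that, with $\Gamma=I\setminus(-t_*,t_*)$, every $k\in[1,1/\varepsilon]$ and $u\in\mathcal U_k$ satisfy

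$$
\sup_{z\in\mathbb C,\ |z|\le\rho}\ \sup_{-\rho\le s\le\rho}|u(z,s)|\le e^{C_0k}\|u\|_\Gamma,\qquad \|u\|_\Gamma:=\int_\Gamma|u(t,\gamma(t))|\,dt .\tag{9}
$$

The constant in (9) stops growing once the degree reaches $1/\varepsilon$. This allows infinitely many moments to be cancelled at once.

**Proposition 3 (Exact cancellation).** Let $\gamma$ be folded. There are $a\in(0,t_*)$ and $C_1\ge4$ with the following property. For $k\in[1,1/\varepsilon]$ and $m=\lceil C_1k\rceil$, some measurable $f$ satisfies

$$
|f|\le Cg_\star\ \text{ on }I,\qquad f(t)=g_\star(t)\psi_m(t/a)\ \text{ for }|t|<t_*,\qquad \int_I f(t)\,u(t,\gamma(t))\,dt=0\ \ (u\in\mathcal U_k).
$$

If $k=1/\varepsilon$, then $\mathcal Kf=0$.

The remaining lower bounds need only approximate cancellation.

**Lemma 2 (Packet comparison).** Let Assumptions 1 and 2 hold with $\gamma$ analytic. Suppose $\gamma$ is holomorphic near the disc $|z|\le\varrho$, and $\varepsilon|\gamma|\le\sigma^2/10$ on it. Let $a\le\min\{\varrho/2,1/2\}$, $h=a/m$ and $\delta(t)=\eta h^\beta\psi_m(t/a)$, with $0<\eta\le1/(2C_p)$. Then $P(g_\star,\frac12+\delta)\in\mathcal P$, and its one-record divergence from $P(g_\star,\frac12)$ satisfies

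$$
\chi^2\le C\eta^2\sigma^{-\kappa-1}h^{2\beta+2\kappa+2}(a/\varrho)^{2c_pm}e^{14\varrho^2/\sigma^2}.\tag{10}
$$

**Remark 1 (A closed-form null function).** Let $\gamma$ be smooth with $\gamma(t)=t-j/3$ near $j/3$ for $j=-1,0,1$. The function

$$
S(\lambda)=2e^{-1/(3\varepsilon)}\cosh\big(\sqrt{1+2\varepsilon\lambda}\,/(3\varepsilon)\big)
$$

is entire of order $1/2$. Take a nonzero bump $\chi$ with small support about $0$ and $|\chi^{(j)}|\le C^{j+1}(j!)^{3/2}$. Then the series $S(-\partial)\chi$ converges uniformly, as in Laroche et al. [2000]. Set

$$
f(t)=\chi(t-\tfrac13)-S(-\partial)\chi(t)+e^{-2/(3\varepsilon)}\chi(t+\tfrac13).
$$

For $\lambda=\zeta+\varepsilon\zeta^2/2$ we have $1+2\varepsilon\lambda=(1+\varepsilon\zeta)^2$, so

$$
\int fM(\zeta,\cdot)=\big\{e^{\zeta/3}-S(\lambda)+e^{-2/(3\varepsilon)}e^{-\zeta/3}\big\}\int\chi(x)e^{\lambda x}dx=0 .
$$

Hence $\mathcal Kf=0$ although $f\ne0$. The proofs below do not use this example.

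## 7 Discussion

Dose-dependent noise cannot be ranked by its size. A folded variance function can lie everywhere below a constant one, yet only the constant variance identifies the causal mean. The analyst cannot add noise to equalize the variance, because the required amount depends on the unobserved dose.

The second threshold in (1) also acquires a robustness interpretation. Smooth relative variation of the variance limits resolution to at worst order $\sigma^2$, in addition to $b$. This floor meets the Fourier scale $\sigma/\sqrt L$ at $\sigma=L^{-1/2}$. Resolution of smaller order than $\sigma^2$ requires information about the global shape of the variance function.

## 8 Limitations and future work

The variance function is assumed known, and the constants depend on its shape. The minimax lower bounds require analyticity. The indistinguishable laws in Theorem 1 have different designs, so that result does not address a known dose density.

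We do not determine the rate for a general nonaffine monotone profile when $\sigma>L^{-1/2}$. Nor do we determine the width of the identified set when the target is an outermost crossing. Theorem 1(a) gives an upper bound in both cases.

## Appendix A. Observable risk bounds

**Proof of Lemma 1.** The function $q_\omega$ is nonnegative on $I$. It is at least $c$ for $|t|\le1/(2\omega)$ and at most $C(1+\omega|t|)^{-6}$ everywhere. Put $D_x=E\hat D_x=p_x\int q^\ell g_x$ and $N_x=E\hat N_x=p_x\int q^\ell g_x\mu_x$. For small $\delta_0$, the envelopes, (5) and $\kappa+\beta\le3$ give

$$
D_x\ge c_0\omega^{-\kappa-1},\qquad|N_x-\mu_x(0)D_x|\le C\omega^{-\kappa-\beta-1}.
$$

Flooring $\hat D_x$ cannot increase its distance from $D_x$. The projected ratio is therefore within

$$
c_0^{-1}\omega^{\kappa+1}\big\{|\hat N_x-N_x|+|N_x-\mu_x(0)D_x|+|\hat D_x-D_x|\big\}
$$

of $\mu_x(0)$. By (6), this has expectation at most $C\omega^{-\beta}$. Finally, $E|\hat p_x-p_x|\le n^{-1/2}$. ∎

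**Proof of Proposition 1.**

1. *A multiplier bound.* Let $\Xi$ be a sum of six uniform variables on $[-\omega,\omega]$ and $\omega$ random signs, all independent. Then $|\Xi|\le7\omega$ and $q_\omega(t)=Ee^{i\Xi t}$.

   For real $t$ and complex $z$,
$$
\Big|\frac{\sin\omega(t+z)}{\omega(t+z)}\Big|\le\frac{2e^{2\omega|z|}}{1+\omega|t|},\qquad|\cos(t+z)|\le e^{|z|}.
$$
For $t\in I$, the addition formula improves the last bound to $e^{|z|}\cos t\le e^{|z|-t^2/2}$. Put $W(t)=(1+\omega|t|)^{-6}\exp(-\frac12\omega t^2\,1\{t\in I\})$. Cauchy's inequality with radius $j/(13\omega)$ gives $|q_\omega^{(j)}(t)|\le64(36\omega)^jW(t)$. Expanding any $B$ holomorphic near $|\xi|\le72\omega$ in powers of $\xi$ yields
$$
\big|E[e^{i\Xi t}B(\Xi)]\big|\le128\,W(t)\max_{|\xi|\le72\omega}|B(\xi)|.\tag{11}
$$

2. *Removing the slope.* Write $\varepsilon\gamma(t)=\tau t+r(t)$, where $\tau=\varepsilon\gamma'(0)$ and $|r(t)|\le C\varepsilon t^2$. Using the principal square root, define
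$$
\zeta(\lambda)=\frac{2\lambda}{1+\sqrt{1+2\tau\lambda}} .
$$
It satisfies $\zeta+\tau\zeta^2/2=\lambda$, $|\zeta|\le2|\lambda|$ and $|\tau||\zeta|^2\le2|\lambda|$.

   In case (i) we have $\varepsilon\omega\le c_1$, so $\zeta$ is holomorphic near $|\lambda|\le72\omega$ when $c_1$ is small. Put $\ell_0(w)=E\,G(\zeta(i\Xi),w)$, which is real by the symmetry of $\Xi$. By (3),
$$
q^{\ell_0}(t)=E\big[e^{i\Xi t}\exp\{r(t)\zeta(i\Xi)^2/2\}\big].
$$
Apply (11) to the last exponential minus one. For $t\in I$ and small $c_1$,
$$
|q^{\ell_0}(t)-q_\omega(t)|\le\frac{128\,e^{-\omega t^2/2}\big(e^{C\varepsilon\omega^2t^2}-1\big)}{(1+\omega|t|)^6}\le\frac{Cc_1}{(1+\omega|t|)^6}.
$$
Thus $\ell_0$ satisfies (5) with $\delta_0/2$.

3. *Case (i) with $\sigma\le L^{-1/2}$.* Take $\ell=\ell_0$. Apply (11) with
$$B(\xi)=\exp\{(\zeta(i\xi)-i\xi)w-\sigma^2\zeta(i\xi)^2/2\}.$$
Since $|\zeta(i\xi)-i\xi|\le C\varepsilon\omega^2$ and $\varepsilon\le\sigma^2$,
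$$
|\ell(w)|\le Ce^{C\sigma^2\omega^2(1+|w|)}(1+\omega|w|)^{-6}.
$$
In this range $b\ge\sigma^2$, so $\sigma^2\omega\le1$. As $|V-T|\le2\sigma|Z|$, it follows that
$$
|\ell(V)|\le Ce^{C\sigma^2\omega^2+C\sigma\omega|Z|}(1+\omega|T|)^{-6},\qquad E\ell(V)^2\le C\omega^{-\kappa-1}e^{C\sigma^2\omega^2}.
$$
For (6) it remains to check that $\omega^de^{C\sigma^2\omega^2}\le Cn$. If $\sigma\le n^{-1/d}$, then $\omega^d\le n$ and $\sigma\omega\le1$. Otherwise $\sigma^2\omega^2\le c_1^2\log(e+n\sigma^d)$, and small $c_1$ gives $(\sigma\omega)^de^{C\sigma^2\omega^2}\le Cn\sigma^d$.

4. *Case (i) with $\sigma>L^{-1/2}$.* Take
$$\ell(w)=\sum_{j<J}E[\zeta(i\Xi)^j]\,G_j(w),\qquad J=C_2\omega .$$
We have $|\zeta(i\Xi)|\le14\omega$, and $|M(\zeta,t)|\le e^{C\omega}$ for $|\zeta|\le28\omega$. Hence $|q^\ell-q^{\ell_0}|\le2^{1-J}e^{C\omega}$. A large integer $C_2$, independent of $c_1$, secures (5).

   Since $v\le3\sigma^2/2$ and $1/\sigma<\sqrt L$,
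$$
E|G(\zeta,V)|^2\le e^{|\zeta|+4\sigma^2|\zeta|^2}\le e^{L/7}\qquad\text{for }|\zeta|\le\varrho_0:=\frac{\sqrt L}{10\sigma}.\tag{12}
$$
Thus $\|G_j(V)\|_2\le\varrho_0^{-j}e^{L/14}$. With $\Lambda=\log(e+\sigma^2L)$, we have $\omega\le c_1L/\Lambda$ and, for small $c_1$, $14\omega/\varrho_0\le e^\Lambda$. Therefore
$$
\|\ell(V)\|_2\le Je^{L/14+J\Lambda}\le Je^{L/14+C_2c_1L}\le Cn^{1/4}
$$
when $C_2c_1\le1/8$. Since $\omega\le L$, this implies (6).

5. *Case (ii).* Now $M(\zeta(\lambda),t)=e^{\lambda t}$ for every complex $\lambda$. Put $\varrho=\max\{\sqrt L/(20\sigma),\ \varepsilon L/(200\sigma^2)\}$. The bounds on $\zeta$ in step 2 give $|\zeta(\lambda)|\le\varrho_0$ on $|\lambda|=\varrho$. Define
$$
\ell(w)=\operatorname{Re}\sum_{j<J}\frac{q_\omega^{(j)}(0)}{2\pi i}\oint_{|\lambda|=\varrho}\lambda^{-j-1}G(\zeta(\lambda),w)\,d\lambda,\qquad J=C_2\omega .
$$
The integrand need not be holomorphic, but its conditional mean $\lambda^{-j-1}e^{\lambda t}$ is holomorphic off the origin. So $q^\ell$ is the Taylor polynomial of $q_\omega$ of degree $J-1$. As $|q_\omega^{(j)}(0)|\le(7\omega)^j$, its error on $I$ is at most $2^{-J}e^{7\omega}$, which gives (5).

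   With $\tilde\Lambda=L\tilde b$, small $c_1$ gives $7\omega/\varrho\le e^{\tilde\Lambda}$. Then (12) yields $\|\ell(V)\|_2\le Je^{L/14+J\tilde\Lambda}\le Cn^{1/4}$, as in step 4. ∎

## Appendix B. Heat-equation traces and observed-law comparisons

**Proof of Proposition 2.**

1. *Geometry.* After reflection, assume $\gamma'(0)>0$. Then $\gamma<0$ on $(t_-,0)$. Fix a closed interval $O\subset(t_-,0)$ and a smaller one $O'=[o_1,o_2]$ in its interior.

   For small $\rho\in(0,1/2]$, the equation $\gamma(x)=s$ has smooth solutions $x_\pm(s)\in I$ near $t_\pm$ for $|s|\le7\rho$. Take $\rho$ so small that $\gamma\le-8\rho$ on $O$, and that $O$ and $[-4\rho,4\rho]$ lie strictly between $x_-(s)$ and $x_+(s)$ for all these $s$. Choose $t_*$ so that $|\gamma|<\rho$ on $(-t_*,t_*)$ and $x_\pm(s)\in\Gamma$.

2. *A weighted $L^1$ inequality.* Suppose $u$ solves (8) on a region whose slices $D_s$ are finite unions of intervals with smoothly moving endpoints. Let $\Psi\ge0$ vanish at those endpoints and satisfy $\Psi_s+\frac\varepsilon2\Psi_{xx}\le0$. For $\iota>0$, the function $U=\sqrt{u^2+\iota^2}$ satisfies $U_s\le\frac\varepsilon2U_{xx}$. Two integrations by parts give
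$$
\frac d{ds}\int_{D_s}U\Psi\,dx\le\frac\varepsilon2\sum_{x\in\partial D_s}U|\Psi_x| .\tag{13}
$$

3. *The valley.* For $s\le-\rho$, let $D_s=\{x\in(t_-,0):\gamma(x)<s\}$. Define
$$
y=\frac{s-\gamma(x)}{\gamma'(x)^2}\in[0,\infty],\qquad\Psi=\Psi_0(y),\qquad\Psi_0(y)=1-(1-y/y_0)_+^N .
$$
Direct differentiation gives
$$
\gamma'^2y_s=1,\qquad\gamma'y_x=-(1+2y\gamma''),\qquad\gamma'^2y_{xx}=3\gamma''(1+2y\gamma'')-2y\gamma'\gamma'''.
$$
Choose $y_0>0$ with $4y_0\max|\gamma''|\le1$ and $y_0\max\gamma'^2\le\rho$. Where $y<y_0$,
$$
\gamma'^2\big(\Psi_s+\tfrac\varepsilon2\Psi_{xx}\big)\le C\Psi_0'+\tfrac\varepsilon8\Psi_0''\le\Big(C-\frac{\varepsilon(N-1)}{8y_0}\Big)\Psi_0'\le0,
$$
provided $N=\lceil C'/\varepsilon\rceil\ge3$ with $C'$ large. Elsewhere $\Psi=1$. In particular, $\Psi=1$ on $O\times[-7\rho,-\rho]$.

   At a noncritical level, each endpoint has $\frac\varepsilon2|\Psi_x|\le C/|\gamma'|$. There are finitely many critical levels, and $\int_{D_s}U\Psi$ is continuous across them by dominated convergence. Integrate (13) from the bottom of the valley, substitute $s=\gamma(t)$, and let $\iota\to0$. This gives
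$$
\int_O|u(x,s)|\,dx\le C\|u\|_\Gamma\qquad(-7\rho\le s\le-\rho).\tag{14}
$$

4. *The case $k<1/\varepsilon$.* The polynomial $u(\cdot,-\rho)$ has degree at most $k$. Expanding it in Legendre polynomials on $O$ and using (14) bounds it by $e^{Ck}\|u\|_\Gamma$ on the disc $|z|\le2$. Moreover,
$$
u(z,s)=\sum_{j\le k/2}\frac{\{\varepsilon(s+\rho)/2\}^j}{j!}\,\partial_x^{2j}u(z,-\rho).
$$
Let $|z|,|s|\le\rho$. Cauchy's inequality and $(2j)!/j!\le k^j$ bound the $j$-th term by $(\varepsilon k\rho)^je^{Ck}\|u\|_\Gamma$. Summing proves (9).

   From now on $k=1/\varepsilon$ and the degree of $u$ is arbitrary.

5. *Removing the lateral data.* Let $\Omega=\{|s|\le7\rho,\ x_-(s)\le x\le x_+(s)\}$. Choose a smooth $\chi_1(s)\in[0,1]$ that vanishes near $-7\rho$ and equals $1$ for $s\ge-6\rho$. Let $u_1$ solve (8) in $\Omega$ with zero initial data and lateral data $\chi_1u$.

   Map each slice affinely onto $[-1,1]$ by a coordinate $\xi(x,s)$. This gives a uniformly parabolic Dirichlet problem on a rectangle, with smooth coefficients and smooth compatible data. Such a problem has a solution that is smooth up to the boundary [Ladyzhenskaya et al., 1968, Chapter IV, Theorem 5.2].

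   Put $\Psi=1-\cosh(N\xi)/\cosh N$. Then
$$
\Psi_s+\tfrac\varepsilon2\Psi_{xx}=-\frac{N\xi_s\sinh N\xi+\frac\varepsilon2N^2\xi_x^2\cosh N\xi}{\cosh N}\le0
$$
for $N=C'/\varepsilon$ with $C'$ large. Also $\frac\varepsilon2|\Psi_x|\le C$ on the sides, and $\Psi\ge c$ over $O\cup[-4\rho,4\rho]$. The sides lie on the graph of $\gamma$ over $\Gamma$, so (13) gives
$$
\int_{O\cup[-4\rho,4\rho]}|u_1(x,s)|\,dx\le C\|u\|_\Gamma\qquad(|s|\le7\rho).\tag{15}
$$

   The solution $u_0=u-u_1$ vanishes on both sides for $s\ge-6\rho$. A solution of the heat equation and its derivatives are bounded on an interior cylinder by a constant times its $L^1$ norm on a larger one [Evans, 2010, Section 2.3.3]. Apply this in the variable $x/\sqrt\varepsilon$, using (14) and (15):
$$
|u_0|+|\partial_xu_0|\le C\varepsilon^{-1}\|u\|_\Gamma\qquad\text{on }O'\times[-5\rho,-2\rho].\tag{16}
$$

6. *A Carleman estimate.* Work on $-5\rho<s<-2\rho$, $o_1\le x\le x_+(s)$, and recall that $|x|\le1$. Let $\chi_2(x)$ be smooth, with $\chi_2=0$ for $x\le o_1$ and $\chi_2=1$ for $x\ge o_2$. Set
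$$
\vartheta(s)=(s+5\rho)(-2\rho-s),\qquad\phi=K\,\frac{(x-2)^2-10}{\vartheta(s)}<0,\qquad F=e^{\phi/\varepsilon}\chi_2u_0 .
$$
Then $F$ vanishes at $x=x_+(s)$, and it vanishes to all orders on the other three sides. We have
$$
e^{\phi/\varepsilon}\big(\varepsilon\partial_s-\tfrac{\varepsilon^2}2\partial_x^2\big)(\chi_2u_0)=\mathcal SF+\mathcal AF,
$$
where
$$
\mathcal SF=-\tfrac{\varepsilon^2}2F_{xx}-(\phi_s+\tfrac12\phi_x^2)F,\qquad\mathcal AF=\varepsilon\big(F_s+\phi_xF_x+\tfrac12\phi_{xx}F\big).
$$
Integrate by parts, using $\phi_{xxx}=0$ and the relation $F_s=-x_+'F_x$ on the moving side:
$$
2\iint\mathcal SF\,\mathcal AF=\varepsilon\iint(\phi_x^2\phi_{xx}+2\phi_x\phi_{xs}+\phi_{ss})F^2+\varepsilon^3\iint\phi_{xx}F_x^2+\frac{\varepsilon^3}2\int(x_+'-\phi_x)F_x^2\Big|_{x=x_+(s)}ds .
$$
Here $\phi_{xx}=2K/\vartheta$ and $-\phi_x\ge2K/\vartheta$. The first bracket is at least $(8K^3-CK^2-CK)/\vartheta^3$. For a large $K$ independent of $\varepsilon$, it is at least $1$ and the boundary term is nonnegative. Hence
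$$\varepsilon\|F\|_2^2\le\|\mathcal SF+\mathcal AF\|_2^2 .$$

   The function $\mathcal SF+\mathcal AF=-\varepsilon^2e^{\phi/\varepsilon}(\chi_2'\partial_xu_0+\frac12\chi_2''u_0)$ is supported over $O'$ and is controlled by (16). Also $\phi\ge-C$ for $-4\rho\le s\le-3\rho$. The reflected argument, with cutoff $1-\chi_2$, treats the part to the left of $O'$. Together they give
$$
\|u_0\|_{L^2(\Omega\cap\{-4\rho\le s\le-3\rho\})}\le e^{C/\varepsilon}\|u\|_\Gamma .
$$
Because $u_0$ vanishes on the sides, its $L^2$ norm on a slice is nonincreasing for $s\ge-6\rho$. Combining this with (15),
$$
\|u\|_{L^1([-4\rho,4\rho]\times[-3\rho,\rho])}\le e^{C/\varepsilon}\|u\|_\Gamma .\tag{17}
$$

7. *Complex extension.* Take a smooth $\chi(x,s)$ that equals $1$ on $[-3\rho,3\rho]\times[-2\rho,\rho]$ and is supported in $(-4\rho,4\rho)\times(-3\rho,\infty)$. Duhamel's formula for $\chi u$, followed by integration by parts, gives for real $|z|,|s|\le\rho$
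$$
u(z,s)=\iint_{s'<s}u\,\Big\{\big(\chi_s+\tfrac\varepsilon2\chi_{xx}\big)\varphi_{\varepsilon(s-s')}(z-x)-\varepsilon\chi_x\,\varphi'_{\varepsilon(s-s')}(z-x)\Big\}\,dx\,ds' .
$$
Inside the integral, $u$ and the derivatives of $\chi$ are evaluated at $(x,s')$.

   Now let $z$ be complex with $|z|\le\rho$. On the support of the integrand, either $s-s'\ge\rho$, or $|x|\ge3\rho$ and therefore $\operatorname{Re}(z-x)^2\ge3\rho^2$. In both cases the kernels are bounded by $e^{C/\varepsilon}$. The formula extends to these $z$ by analytic continuation, and (17) gives (9). ∎

**Proof of Proposition 3.**

1. *Polynomial approximation of traces.* Let $u\in\mathcal U_k$ and $B=e^{C_0k}\|u\|_\Gamma$. Let $J=\lceil C_*k\rceil$, with $C_*\ge1$ chosen below. By (8), (9) and Cauchy's inequality,
$$
\frac{|\partial_s^ju(z,s)|}{j!}\le B\Big(\frac{4\varepsilon j}{\rho^2}\Big)^j\le B\Big(\frac{8C_*}{\rho^2}\Big)^j\qquad(|z|\le\rho/2,\ |s|\le\rho,\ j\le J).
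$$
Choose $a<\min\{t_*,\rho/6\}$ so small that $[-a,a]\subset I$, and that $\gamma$ is holomorphic with $|\gamma|\le\rho^2/(24C_*)$ on $|z|\le3a$.

   The function $\sum_{j<J}\gamma(z)^j\partial_s^ju(z,0)/j!$ is holomorphic and bounded by $2B$ on that disc. By Taylor's theorem in $s$, it is within $3^{-J}B$ of the trace on $[-a,a]$. Its own Taylor polynomial of degree $J-1$ is within $3^{1-J}B$ of it there.

2. *Duality.* Choose $C_1$ so that $c_pm\ge J$, and put $f_0=g_\star\psi_m(\cdot/a)$. By (7) and step 1,
$$
\Big|\int f_0(t)\,u(t,\gamma(t))\,dt\Big|\le4C_p3^{-J}e^{C_0k}\|u\|_\Gamma\le\|u\|_\Gamma ,
$$
once $C_*$ is large in terms of $C_0$ and $C_p$.

   The integral on the left is thus a well-defined linear functional of the restriction of the trace to $\Gamma$, with norm at most one in $L^1(\Gamma)$. By the Hahn–Banach theorem it is represented by some $f_1$ with $|f_1|\le1$ that vanishes off $\Gamma$. Set $f=f_0-f_1$. Since $g_\star\ge c$ on $\Gamma$, we have $|f|\le Cg_\star$.

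3. *The null function.* If $k=1/\varepsilon$, then $\int fM_j=0$ for every $j$, so $\int fM(\zeta,\cdot)=0$ for every $\zeta$. At imaginary $\zeta$, this says that the Fourier transform of $\mathcal Kf$ vanishes. ∎

**Proof of Lemma 2.** A function bounded by $h^\beta/2$ and Lipschitz with constant $h^{\beta-1}$ has Hölder seminorm at most one. With (7), this gives membership in $\mathcal P$.

For $|z|\le\varrho$ we have $\operatorname{Re}\{\sigma^2/v(z)\}\ge10/11$ and $|\sigma^2/v(z)|\le10/9$. Consequently, for real $w$,

$$
|\varphi_{v(z)}(w-z)|\le\sigma^{-1}\exp\{(-0.4w^2+7\varrho^2)/\sigma^2\}.
$$

Expand the left-hand function in powers of $z$ and use (7):

$$
|\mathcal K(g_\star\delta)(w)|\le C\eta h^{\beta+\kappa+1}(a/\varrho)^{c_pm}\sigma^{-1}\exp\{(-0.4w^2+7\varrho^2)/\sigma^2\}.
$$

In $\mathcal Kg_\star(w)$, keep only those $t$ with the sign of $w$ and $|t|\le c\sigma$. There $v(t)\ge0.9\sigma^2$, so $\mathcal Kg_\star(w)\ge c\sigma^\kappa e^{-w^2/(1.8\sigma^2)}$. Substituting both bounds into

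$$
\chi^2=4\int\frac{\{\mathcal K(g_\star\delta)\}^2}{\mathcal Kg_\star}
$$

gives (10), because $0.8>1/1.8$. ∎

## Appendix C. Proofs of the main results

We use the standard two-point bounds [Tsybakov, 2009; S, Appendix B.4]. If two laws in $\mathcal P$ have targets $\Delta$ apart, and their $n$-sample total variation is at most $(1-2\alpha)/2$, then $R_n,H_n\ge c\Delta$. A sufficiently small $n\chi^2$ ensures the total-variation condition.

**Proof of Theorem 1.**

1. *Upper bound.* If $b+\varepsilon>c_1$, the estimator $1/2$ and the interval $[0,1]$ suffice. Otherwise Proposition 1(i) applies with $\omega^{-1}\le2(b+\varepsilon)/c_1$. Since $b\ge cn^{-1/d}$, we have $n^{-1/2}\le Cb^\beta$. Lemma 1 and Markov's inequality prove (a).

2. *The bound $cb^\beta$ for $\sigma\le L^{-1/2}$.* This step needs only that $\gamma$ be analytic.

   Theorem 5 of [S] at zero noise supplies two laws with targets $cn^{-\beta/d}$ apart and any prescribed total variation bound. Passing the dose through (2) cannot increase total variation. This covers $\sigma\le n^{-1/d}$.

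   For larger $\sigma$, put $Q=\log(e+n\sigma^d)\le L$. Apply Lemma 2 with $\varrho=c_2\sigma\sqrt Q\le c_2$, $a=\varrho/e$ and $m=\lceil4+Q/c_p\rceil$. Its hypothesis holds for a small $c_2\le1/4$. Then $h\asymp b$ and $h\le\sigma$, so
$$
n\chi^2\le C\eta^2n\sigma^de^{-Q}\le C\eta^2 .
$$
A small fixed $\eta$ completes this step.

3. *Structural alternatives.* Let $\gamma$ be folded, and take $f,a,m$ from Proposition 3. Constants are heat polynomials, so $\int f=0$. By the strict envelope inequalities, $g'=g_\star+\eta f$ is an admissible density for a small fixed $\eta$ with $\eta C_p\le1/2$.

   Put $h=a/m\asymp1/k$ and $\delta(t)=c_3h^\beta(1-|t|/h)_+$. Define
$$
\mu=\tfrac12+\delta,\qquad\mu'=\tfrac12+\frac{\delta}{1+\eta\psi_m(\cdot/a)} .
$$
Both perturbations are bounded by $Cc_3h^\beta$ and have Lipschitz constant at most $Cc_3h^{\beta-1}$. So both means are admissible for small $c_3$. Let $P=P(g_\star,\mu)$ and $P'=P(g',\mu')$. Then
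$$
\theta(P)-\theta(P')=\frac{c_3\eta}{1+\eta}h^\beta\asymp k^{-\beta}.
$$
On the support of $\delta$ we have $g'=g_\star\{1+\eta\psi_m(\cdot/a)\}$. Therefore
$$
g'\mu'-g_\star\mu=g'(1-\mu')-g_\star(1-\mu)=\eta f/2 .
$$
The one-record total variation is thus $\frac\eta2\|\mathcal Kf\|_1$.

   Taking $k=1/\varepsilon$ gives identical observed laws with targets at least $c\varepsilon^\beta$ apart. Hence $R_n,H_n\ge c\varepsilon^\beta$ for every $n$ and $\sigma$. With step 2, this proves (b) for $\sigma\le L^{-1/2}$.

4. *The range $\sigma>L^{-1/2}$.* Put $\Lambda=\log(e+\sigma^2L)$ and $k=C_3L/\Lambda=C_3/b$. If $k\ge1/\varepsilon$, then $b\le C_3\varepsilon$ and step 3 suffices. Otherwise use step 3 with this $k$.

   Since $v\le3\sigma^2/2$, the ratio $\mathcal Kf/\varphi_{\sigma^2}$ lies in $L^2(\varphi_{\sigma^2})$. The Hermite polynomials $\sqrt{j!}\,\sigma^{-j}G_j$ form an orthonormal basis of that space. The coefficients of the ratio are $\sqrt{j!}\,\sigma^{-j}\int fM_j$, and they vanish for $j\le k$. For $j>k$, Cauchy's inequality with radius $\sqrt{jk}$ and $\varepsilon k\le1$ give $|M_j|\le e^j(jk)^{-j/2}$. Hence
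$$
\|\mathcal Kf\|_1\le C\sum_{j>k}\Big(\frac{e^2}{\sigma^2k}\Big)^{j/2}.
$$
The function $x/\{\sqrt{e+x}\,\log(e+x)\}$ is bounded away from zero on $x\ge1$. A large $C_3\ge8$ therefore gives $\sigma^2k\ge e^{2+\Lambda/2}$, and
$$\|\mathcal Kf\|_1\le Ce^{-k\Lambda/4}\le Cn^{-2}.$$
The sample total variation is $O(1/n)$, and the targets are at least $cb^\beta$ apart. ∎

**Proof of Theorem 2.**

1. *Failure of injectivity.* Suppose infinitely many values are taken at least three times. Choose one that is neither a critical value nor an endpoint value. Among three consecutive preimages, translate the middle one to $0$. Then $\gamma=v-v(0)$ is folded.

   Proposition 3, with $\varepsilon=k=1$ and $\kappa=0$, gives a bounded $f\ne0$ with $\int f=0$ and $\mathcal Kf=0$. For small $\eta$, the densities $1\pm\eta f$ give the same law of $V$.

2. *A support property.* Conversely, suppose only finitely many values are taken at least three times. Let $f$ be real and bounded with $\mathcal Kf=0$. Define
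$$
F(x,s)=\int_{v(t)>s}\varphi_{v(t)-s}(x-t)f(t)\,dt .
$$
Its Laplace transform in $x$ has two representations:
$$
\widehat F_s(\zeta)=\int_{v>s}e^{\zeta t+\zeta^2(v(t)-s)/2}f(t)\,dt=-\int_{v\le s}e^{\zeta t+\zeta^2(v(t)-s)/2}f(t)\,dt .
$$
The first has at most exponential growth where $\operatorname{Re}\zeta^2\le0$, and the second where $\operatorname{Re}\zeta^2\ge0$. So $\widehat F_s$ is entire of exponential type. It is bounded by $\|f\|_1$ on the imaginary axis.

   Call $s\in(\min v,\max v)$ *regular* if it is taken at most twice and is neither a critical value nor an endpoint value. All but finitely many levels are regular. Let $x_1\le x_2$ be the extreme preimages of such an $s$. To the right of $x_2$, the function $v-s$ has one sign. Hence one of the two integrals involves only $t\le x_2$, and
$$|\widehat F_s(\zeta)|\le\|f\|_1e^{x_2\operatorname{Re}\zeta}\qquad\text{on }\arg\zeta=\pm\pi/4 .$$
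The Phragmén–Lindelöf principle in three sectors extends this bound to the right half-plane. The same argument applies in the left half-plane with $x_1$. By the Paley–Wiener–Schwartz theorem, $F(\cdot,s)$ is supported in $[x_1,x_2]$.

3. *Vanishing.* Near a regular level, the integrand defining $F$ is at most $C|v(t)-s|^{-1/2}$. This family is uniformly integrable because the crossings are transversal. So $F$ is jointly continuous there. By step 2 it vanishes at $x_1$ and $x_2$, which are the only points of the graph of $v$ at that level.

   Off the graph, $F$ is smooth and $F_s=-\frac12F_{xx}$. For a smooth convex $\Phi$ that vanishes near zero, $\Phi(F)$ is supported away from the graph, and
$$
\frac d{ds}\int\Phi(F)\,dx=\frac12\int\Phi''(F)F_x^2\,dx\ge0 .
$$
Letting $\Phi$ increase to $|\cdot|$ shows that $\|F(\cdot,s)\|_1$ is nondecreasing on each interval of regular levels. This norm is continuous in $s$ by dominated convergence, since the level sets of $v$ are null. It vanishes at $s=\max v$. Hence $F=0$.

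4. *Conclusion.* We now have $\int_{v>s}e^{\zeta t+\zeta^2v(t)/2}f(t)\,dt=0$ for all $s$ and $\zeta$. Differentiation in $s$ gives, for almost every $s$,
$$
\sum_{t:\,v(t)=s}\frac{e^{\zeta t}f(t)}{|v'(t)|}=0\qquad(\zeta=0,1).
$$
There are at most two terms, so each vanishes. Thus $f=0$ almost everywhere.

   The observed law determines $p_x$, $\mathcal Kg_x$ and $\mathcal K(g_x\mu_x)$. Injectivity determines $g_x$ and $g_x\mu_x$. Since $g_x>0$ almost everywhere and $\mu_x$ is continuous, $\theta$ is identified. ∎

**Proof of Theorem 3.**

1. *Part (a).* If $\sigma\le L^{-1/2}$, then $\varepsilon\le\sigma^2\le b$. Steps 1 and 2 of the proof of Theorem 1 give both bounds.

   If $\sigma>L^{-1/2}$, apply Lemma 2 with $\varrho=c_2$, $a=\varrho/e$ and $m=\lceil4+2L/c_p\rceil$. Then $h\asymp1/L$ and $n\chi^2\le CnL^{3/2}e^{-3L}\to0$.

2. *Part (b).* Proposition 1(ii) and Lemma 1 give the upper bound. For the lower bound, put $\tilde\Lambda=L\tilde b$ and apply Lemma 2 with
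$$
\varrho=\tfrac1{10}\min\{\sigma\sqrt L,\ \sigma^2/\varepsilon\},\qquad a=\tfrac1{100},\qquad m=\big\lceil4+2L/(c_p\tilde\Lambda)\big\rceil .
$$
Here $\varrho\ge1/10$, $\varepsilon\varrho\le\sigma^2/10$, $(\varrho/a)^2\ge e^{\tilde\Lambda}$ and $14\varrho^2/\sigma^2\le L/7$. Hence $h\asymp\tilde b$ and $n\chi^2\le CnL^{3/2}e^{-13L/7}\to0$. ∎

## References

[S] The source manuscript, on minimax estimation and honest intervals for a causal mean under Gaussian dose error and polynomially weak dose support. Its title and authors were not available.

D. Belomestny and V. Panov. Semiparametric estimation in the normal variance-mean mixture model. *Statistics*, 52, 2018.

C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability*, 13, 1985.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

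J.-M. Coron and S. Guerrero. Singular optimal control: a linear 1-D parabolic-hyperbolic example. *Asymptotic Analysis*, 44, 2005.

A. Delaigle and A. Meister. Nonparametric regression estimation in the heteroscedastic errors-in-variables problem. *Journal of the American Statistical Association*, 102, 2007.

L. C. Evans. *Partial Differential Equations*, 2nd edition. American Mathematical Society, 2010.

J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21, 1993.

H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis*, 43, 1971.

A. V. Fursikov and O. Yu. Imanuvilov. *Controllability of Evolution Equations*. Seoul National University, 1996.

S. Guerrero and G. Lebeau. Singular optimal control for a transport-diffusion equation. *Communications in Partial Differential Equations*, 32, 2007.

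Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

Y. Hu and J.-L. Shiu. Nonparametric identification using instrumental variables: sufficient conditions for completeness. *Econometric Theory*, 34, 2018.

O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.

B. Laroche, P. Martin and P. Rouchon. Motion planning for the heat equation. *International Journal of Robust and Nonlinear Control*, 10, 2000.

A. Meister. Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, 16, 2007.

A. Sarkar, B. K. Mallick and R. J. Carroll. Bayesian semiparametric regression in the presence of conditionally heteroscedastic measurement and regression errors. *Biometrics*, 70, 2014.

J. Staudenmayer, D. Ruppert and J. P. Buonaccorsi. Density estimation in the presence of heteroscedastic measurement error. *Journal of the American Statistical Association*, 103, 2008.

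H. Teicher. On the mixture of distributions. *Annals of Mathematical Statistics*, 31, 1960.

B. Thiam. Partial heteroscedastic deconvolution estimation in nonparametric regression. arXiv:2601.20341, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
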